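\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\epsd}{\epsilon^{\dagger}}

\title{From Grid Cells to Clauses: Sharp Rates for Converting Neural
Policies into Threshold Rule Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural policy on a $d$-dimensional observation can be approximated by an
ordered list of threshold rules, and we determine how long the list has to be.
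\citet{garrido2026} proved that a grid of resolution $B$, with one clause per
cell, gives disagreement and return gap $O(1/B)$. That paper also states that
an oblique boundary requires $\Omega(B^{d-1})$ rules, the number used by dyadic
decision trees. We show that for $d \ge 4$ and a piecewise $C^2$ decision
boundary the same accuracy is reached on the same grid with $O(B^{\kappa_d})$
clauses, where
\[
\kappa_d = d - 1 - \frac{\lfloor (d-2)^2/4 \rfloor}{d-2}
\approx \frac{3d-2}{4}.
\]
We prove a lower bound that matches up to a constant factor. It allows
arbitrary thresholds and holds for each individual teacher whose boundary is
smooth and generically curved near a single point. In particular, for almost
every tanh network with a nonconstant policy, and a visitation density bounded
above and below, the best list of $m$ clauses has disagreement
$\Theta(m^{-1/\kappa_d})$, while every axis-aligned tree with $m$ leaves has
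disagreement $\Omega(m^{-1/(d-1)})$. For a half-space with no zero weight the
rate for lists is $\Theta(m^{-1/\lceil d/2 \rceil})$. Under the original
hypotheses alone it is $o(m^{-1/(d-1)})$, and that exponent is optimal over the
class. The resulting return bound is sharp in both the number of clauses and
the horizon.
\end{abstract}

\section{Introduction}

A rule list distilled from a neural policy is useful to the extent that someone
can read it, so the resource that matters is its number of clauses.
\citet{garrido2026} distils reinforcement learning agents into Prolog decision
lists and, for continuous observations, supports the method with a conversion
theorem (Theorem~2 there). If the decision boundary has finite
$(d-1)$-dimensional measure, some list over a grid of resolution $B$ disagrees
with the teacher with probability $O(1/B)$, and its return gap is $O(1/B)$ as
well. The list in the proof has a clause for each of the $B^d$ cells. Merging
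cells away from the boundary, as dyadic trees do \citep{scott2006}, reduces the
count to $O(B^{d-1})$. The abstract and introduction of \citet{garrido2026}
state that no list can do better on an oblique boundary, because such a
boundary crosses $\Omega(B^{d-1})$ cells.

Cells and clauses are different resources, however. The clauses of a list may
overlap, and a clause needs to be correct only where no earlier clause has
fired. One clause can therefore serve a long stretch of the boundary, provided
that its predecessors have taken the points it would get wrong. We find exactly
how much this saves.

Our contributions are three. The first is a construction that keeps the grid
and the $O(1/B)$ accuracy of the conversion theorem with only $O(B^{\kappa_d})$
clauses, for any piecewise $C^2$ teacher with finitely many actions. For
$d = 4, 6, 8$ the exponent falls from $3, 5, 7$ to $5/2, 4, 11/2$. The second,
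which takes most of the work, is a matching lower bound for every generically
curved teacher. The third locates the two ends of the scale. Flat boundaries
cost $\Theta(B^{\lceil d/2 \rceil})$ clauses, so the stated $\Omega(B^{d-1})$
bound on rules fails for every half-space when $d \ge 4$. With only the
hypotheses of the original theorem, $o(\epsilon^{-(d-1)})$ clauses suffice for
disagreement $\epsilon$, and no smaller exponent works for the whole class.
Table~\ref{tab:rates} collects the exponents.

\begin{table}[ht]
\centering
\caption{Number of clauses needed for disagreement $\epsilon$ when $d \ge 4$.
The earlier bound, attained by trees, is $O(\epsilon^{-(d-1)})$.}
\label{tab:rates}
\small
\begin{tabular}{lll}
\toprule
decision boundary & clauses & result \\
\midrule
finite perimeter & $o(\epsilon^{-(d-1)})$, exponent optimal over the class
& Theorem~\ref{thm:rough} \\
piecewise $C^2$ & $O(\epsilon^{-\kappa_d})$ & Theorem~\ref{thm:main}(a) \\
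piecewise $C^2$ with a twisted point & $\Theta(\epsilon^{-\kappa_d})$
& Theorem~\ref{thm:main} \\
hyperplane with no zero weight & $\Theta(\epsilon^{-\lceil d/2 \rceil})$
& Proposition~\ref{prop:flat} \\
\bottomrule
\end{tabular}
\end{table}

After reviewing earlier work we fix the setting and describe the construction.
The theory section proves the upper and lower bounds, treats flat and rough
boundaries, and derives the consequences for networks and for return. The last
two sections discuss what remains open and conclude.

\section{Related work}

Three lines of work bear on the question, and they differ in what they count.
Policy distillation counts lost return. The performance-difference lemma of
\citet{kakade2002} converts disagreement into a return gap, at a quadratic cost
in the horizon that \citet{ross2010} showed to be unavoidable. Guarantees of
this kind accompany the trees of VIPER \citep{bastani2018} and the lists of
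\citet{garrido2026}, the work closest to ours. Proposition~4 of the latter
gives a $c/B$ lower bound on disagreement at resolution $B$ and counts the
cells that a hyperplane crosses. Our results are consistent with both of those
facts and contradict only the passage from cells to rules. In other recent
work, \citet{lopez2026} enlarge the rule language with oblique tests, and
\citet{pokou2026} studies the reconstruction of policy boundaries from queries.

The approximation theory of trees counts the parts of a partition. Its
benchmark is the dyadic tree, which resolves a Lipschitz-like boundary to
accuracy $1/B$ with $O(B^{d-1})$ leaves \citep{scott2006}. Smoothness does not
improve this count for axis-aligned partitions with constant labels, and we
include the short argument for comparison. We know of no earlier bound for
threshold lists with an exponent below $d-1$ on these boundaries.

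The complexity theory of decision lists \citep{rivest1987} counts clauses,
mostly for exact representation. Ordered lists of planar rectangles are studied
by \citet{applegate2007}, and lists of combinatorial rectangles by
\citet{impagliazzo2010} and \citet{papakonstantinou2014}. Our sorting step is
the folklore list for the greater-than function in that model. The usual lower
bound for lists shows that a function has no large monochromatic rectangle
\citep{impagliazzo2010,chattopadhyay2019}, which is of no help here, since our
teachers are constant on large boxes. We use finite configurations on which no
large clause can fire first. They are relatives of the closed paths that
obstruct approximation by sums of functions of fewer variables
\citep{diliberto1951}, and of the cycles that obstruct depth orders
\citep{chazelle1992}. To build them we borrow the idea of steering by
commutators from \citet{chow1939}.

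\section{Problem setting}

The dimension $d$ and the finite action set $\mathcal{A}$ are fixed. The letters
$c$ and $C$ denote positive constants that may change from line to line. They
may depend on the teacher, the visitation measure, and the regularity of the
grids, but never on the resolution, the list, or its length.

\begin{assumption}[Bounded visitation density]
\label{asm:density}
The observation space is $X = [0,1]^d$, the teacher is a Borel map
$\pi_N \colon X \to \mathcal{A}$, and $\mu$ is a probability measure on $X$
with a bounded density.
\end{assumption}

In the application $\pi_N$ is the greedy policy of a network and $\mu$ is its
normalized discounted occupancy measure. The dynamics play no further role
until Corollary~\ref{cor:return}.

\begin{definition}[Threshold lists and their error]
A \emph{box} is a product of intervals, which may be open, closed, half-open,
or unbounded. A \emph{list of $m$ clauses} is a sequence
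$(R_1, a_1), \dots, (R_m, a_m)$ of boxes and actions with $R_m = \R^d$. It plays
at $z$ the action of the first box that contains $z$. The \emph{disagreement}
of a policy $\pi$ is $\epsd(\pi) = \mu\{\pi \neq \pi_N\}$. We write $E(m)$ for
its infimum over lists of at most $m$ clauses, and $E_{\mathrm{tree}}(m)$ for
its infimum over policies that are constant on each part of a partition of $X$
into at most $m$ boxes.
\end{definition}

A box is a conjunction of at most $2d$ threshold tests, and the second class
includes every axis-aligned tree with $m$ leaves. A \emph{regular grid of
resolution $B$} cuts each axis into $B$ intervals with lengths between $c/B$
and $C/B$, and $L_B$ is the class of lists whose thresholds lie on that grid.
The quantile grids of \citet{garrido2026} are regular when the marginal
distribution functions of $\mu$ are bi-Lipschitz on $[0,1]$.

\begin{assumption}[Piecewise $C^2$ teacher]
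\label{asm:smooth}
There are finitely many functions $g_i$, of class $C^2$ near $X$, such that
$\pi_N$ is determined by their signs wherever none of them vanishes. At every
$z \in X$, the gradient $\nabla g_i(z)$ is nonzero if $g_i(z) = 0$, and
$\nabla g_i(z)$ and $\nabla g_j(z)$ are linearly independent if
$g_i(z) = g_j(z) = 0$ with $i \neq j$.
\end{assumption}

The greedy policy of every ReLU network satisfies this assumption, because it
is constant on the open cells of an arrangement of finitely many distinct
hyperplanes. Corollary~\ref{cor:tanh} treats tanh networks. Near a point of $X$,
any one or two of the $g_i$ that vanish there form part of a coordinate system.
By compactness, for $i \neq j$ and $0 < s \le r$,
\begin{equation}
\label{eq:tubes}
\Leb\{z \in X : |g_i| \le s\} \le Cs,
\qquad
\Leb\{z \in X : |g_i| \le s,\ |g_j| \le r\} \le Crs .
\end{equation}

The lower bounds need information near one point only.

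\begin{definition}[Switching points and twisted points]
\label{def:twisted}
An interior point $z^*$ of $X$ is a \emph{switching point} if it has a
neighbourhood on which the density of $\mu$ is bounded away from zero and
$\pi_N = a_{\pm}$ wherever $\pm g > 0$. Here $a_+ \neq a_-$ are actions and $g$
is a $C^1$ function with $g(z^*) = 0$ and $\nabla g(z^*) \neq 0$. The
\emph{order} of $z^*$ is the number of nonzero entries of $\nabla g(z^*)$. Near
a point of order $d$, each pair $I = \{i < i'\}$ of coordinates defines a vector
field
\[
Y_I = \frac{e_i}{\partial_i g} - \frac{e_{i'}}{\partial_{i'} g}
\]
tangent to the level sets of $g$. Such a point is \emph{twisted} if $g$ is
$C^\infty$ and
\[
\omega_{II'} := \nabla^2 g(z^*)\bigl[Y_I(z^*), Y_{I'}(z^*)\bigr] \neq 0
\qquad \text{for all disjoint pairs } I, I'.
\]
\end{definition}

Twistedness asks that finitely many mixed curvatures of the boundary be
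nonzero. For example, in coordinates centred at $z^*$, the function
$g(z) = \sum_i z_i + (\sum_i i z_i)^2$ has $\omega_{II'} = 2(i-i')(j-j')$ for
$I = \{i < i'\}$ and $I' = \{j < j'\}$. For $d \ge 4$ we put
\begin{equation}
\label{eq:kappa}
\begin{gathered}
p = \lfloor d/2 \rfloor, \qquad q = \lceil d/2 \rceil, \qquad
\beta = \frac{(p-1)(q-1)}{d-2}, \\
\kappa_d = d - 1 - \beta = p + \frac{(q-1)^2}{d-2} = q + \frac{(p-1)^2}{d-2}.
\end{gathered}
\end{equation}
The last two equalities follow from $(p-1) + (q-1) = d-2$.

\section{Tiling, separation, and sorting}
\label{sec:construction}

Let $d \ge 4$, let Assumption~\ref{asm:smooth} hold, and fix a regular grid of
resolution $B$. Write $z = (x,y)$ with $x \in [0,1]^p$ and $y \in [0,1]^q$, and
set
\[
h = 1/B, \qquad r = h^{(p-1)/(d-2)}, \qquad s = h^{(q-1)/(d-2)},
\]
so that $h \le s \le r \le 1$ and $rs = h$. The list is built in three stages.

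The tiling stage groups consecutive grid intervals on every axis into
\emph{short} intervals with lengths in $[s, Cs]$. On the first $p$ axes it then
groups consecutive short intervals into \emph{long} intervals with lengths in
$[r, Cr]$. Both groupings can be made greedily, merging any remainder into the
last group. A \emph{block} is a product of $d$ short intervals. A \emph{tile} is
a set $U \times V$, where $U$ is a product of $p$ long intervals and $V$ is a
product of $q$ short ones. Each block lies in one tile and has the same second
factor $V$. A block is \emph{active} if it meets some zero set $\{g_i = 0\}$ and
its tile meets no other zero set. The list begins with one clause for each
inactive block, labelled with the teacher's action at any point of that block.

The separation stage treats each tile $U \times V$ that contains an active
block. Exactly one of the $g_i$ has a zero in the tile; call it $g$. The others
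have constant sign there, so there are actions $a_\pm$, possibly equal, with
$\pi_N = a_\pm$ wherever $\pm g > 0$ in the tile. Fix $(x_0, y_0)$ in the tile
and define
\[
u(x) = g(x, y_0), \qquad v(y) = g(x_0, y_0) - g(x_0, y).
\]
The error in replacing $g$ by $u - v$ is a mixed second difference, so
\begin{equation}
\label{eq:separation}
|g(x,y) - u(x) + v(y)| \le C\,|x - x_0|\,|y - y_0| \le Crs = Ch
\qquad \text{on } U \times V .
\end{equation}

The sorting stage compares $u$ with $v$. For each $p$-dimensional grid cell
$A \subset U$ such that $A \times V$ lies in an active block, it creates the
clause $(A \times V, a_+)$, whose score is the value of $u$ at the centre of
$A$. For each $q$-dimensional grid cell $A' \subset V$ it creates the clause
$(U \times A', a_-)$, whose score is the value of $v$ at the centre of $A'$.
These clauses are appended in order of decreasing score, with ties broken
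arbitrarily. After all tiles have been treated, an arbitrary default clause
ends the list. Every threshold lies on the grid, so the list belongs to $L_B$.

\section{Theory}

The main result says that this construction is accurate and short, and that no
list improves on it by more than a constant factor. We prove it first, then
turn to flat boundaries, rough boundaries, networks, and return.

\begin{theorem}[Sharp rate of the threshold conversion]
\label{thm:main}
Let $d \ge 4$ and let Assumption~\ref{asm:density} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{asm:smooth}, for every $B$ there is a list in
$L_B$ with at most $CB^{\kappa_d}$ clauses and disagreement at most $C/B$.
Consequently $E(m) \le C m^{-1/\kappa_d}$ for all $m \ge 1$.
\item[(b)] If the teacher has a twisted point, then
$E(m) \ge c\, m^{-1/\kappa_d}$ for all $m \ge 1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
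Take the list of Section~\ref{sec:construction}. A point of an inactive block is
decided by the clause of that block. If the block meets no zero set, the
teacher is constant on it and the clause is correct. Otherwise the block meets
some $\{g_i = 0\}$ and its tile meets some $\{g_j = 0\}$ with $j \neq i$, so
$|g_i| \le Cs$ and $|g_j| \le Cr$ on the block. By \eqref{eq:tubes} these blocks
have total volume $O(rs) = O(h)$.

Apart from the default, a point $(x,y)$ of an active block lies in exactly two
clauses, one of the form $(A \times V, a_+)$ and one of the form
$(U \times A', a_-)$. Their scores are $u(x) + O(h)$ and $v(y) + O(h)$, because
$g$ is Lipschitz. By \eqref{eq:separation} the first score minus the second is
$g(x,y) + O(h)$. The clause with the higher score fires, so the list is correct
unless $|g(x,y)| \le Ch$. By \eqref{eq:tubes} the exceptions have total volume
$O(h)$. Since $\mu$ has a bounded density, the disagreement is $O(h)$.

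We now count clauses, using \eqref{eq:tubes} and \eqref{eq:kappa}. The active
blocks lie in $\bigcup_i \{|g_i| \le Cs\}$, so there are $O(s^{1-d})$ of them.
Each contributes $O((s/h)^p)$ clauses of the form $A \times V$, for a total of
\[
O(s^{1-q} h^{-p}) = O(h^{-\kappa_d}).
\]
The tiles that contain an active block lie in $\bigcup_i \{|g_i| \le Cr\}$, so
there are $O(r^{1-p} s^{-q})$ of them. Each contributes $O((s/h)^q)$ clauses of
the form $U \times A'$, for a total of
\[
O(r^{1-p} h^{-q}) = O(h^{-\kappa_d}).
\]
Finally there are $O(s^{-d})$ inactive blocks. The inequality
$d(q-1)/(d-2) \le \kappa_d$ rearranges to $q - 1 \le p(p-1)$, which holds because
$q - 1 \le p$ and $p \ge 2$. The bound on $E(m)$ follows by taking a uniform
grid with $B$ a small multiple of $m^{1/\kappa_d}$, and enlarging $C$ to cover
small $m$.
\end{proof}

The lower bound rests on a simple observation. If a list is correct on a finite
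set of test points, then the first box that meets the set contains test points
of one action only. We shall build a set of bounded cardinality, within
distance $O(h)$ of the boundary, such that any sufficiently wide box around any
of its points contains a point of the other action. There are several ways for
a box to be wide, and each added point needs partners of its own for all of
them, so the difficulty is to make the construction close up. The moves that
produce partners generate a nilpotent group up to negligible errors, and the
next two lemmas solve the closing problem in any such group.

\begin{lemma}[Steering against bounded disturbances]
\label{lem:steer}
Let $G$ be a nilpotent group generated by subgroups $H_1, \dots, H_n$, and let
$D \subset G$ be finite and nonempty. There is a finite nonempty set
$F \subset G$ such that each $x \in F$ has an index $j(x)$ with
\[
H_{j(x)}\, \delta x \cap F \neq \emptyset \qquad \text{for every } \delta \in D .
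\]
\end{lemma}

\begin{proof}
Choose finitely many elements $y_i$, each in some $H_j$, that generate a
subgroup containing $D$. This subgroup is a quotient of a free nilpotent group
$\Lambda$ on generators that we also call $y_i$. It suffices to prove the lemma
for $\Lambda$, its cyclic subgroups $\langle y_i \rangle$, and a finite lift of
$D$, since the image of the resulting set has the required property in $G$.

We use two classical facts. The group $\Lambda$ is a discrete subgroup of the
simply connected Lie group $\mathfrak{L}$ whose Lie algebra is free nilpotent,
of the same class, on the elements $\log y_i$ \citep{malcev1949}. Since these
elements generate the Lie algebra, the one-parameter subgroups
$y_i^t = \exp(t \log y_i)$ generate $\mathfrak{L}$ \citep{chow1939}. Thus
$\mathfrak{L}$ is the union of the powers of the compact symmetric set
$S = \{y_i^t : |t| \le 1\}$. By Baire's theorem some power has an interior
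point, and its square, say $S^N$, is a compact symmetric neighbourhood of the
identity. For $\lambda > 0$ let $\Delta_\lambda$ be the automorphism of
$\mathfrak{L}$ with $\Delta_\lambda(y_i^t) = y_i^{\lambda t}$. It multiplies Lie
brackets of length $k$ by $\lambda^k$, so $\Delta_\lambda \delta \to 1$ as
$\lambda \to 0$ for each fixed $\delta$.

The set $F_0 = \{x \in \Lambda : \Delta_\lambda x \in S^N\}$ is finite and
contains $1$. For each $x \in F_0$ fix a representation
$(\Delta_\lambda x)^{-1} = y_{i_N}^{t_N} \cdots y_{i_1}^{t_1}$ with
$|t_k| \le 1$. For any $\delta_1, \dots, \delta_N \in D$ define elements of
$\Lambda$ by
\[
x_0 = x, \qquad
x_k = y_{i_k}^{\lfloor t_k/\lambda \rfloor}\, \delta_k\, x_{k-1}
\quad (1 \le k \le N).
\]
Then
\[
\Delta_\lambda x_N
= y_{i_N}^{\lambda \lfloor t_N/\lambda \rfloor} (\Delta_\lambda \delta_N) \cdots
y_{i_1}^{\lambda \lfloor t_1/\lambda \rfloor} (\Delta_\lambda \delta_1)
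(\Delta_\lambda x).
\]
Replacing each exponent by $t_k$ and each $\Delta_\lambda \delta_k$ by $1$ turns
this product into the identity. The number of factors does not depend on
$\lambda$, and multiplication is uniformly continuous on compact sets. Hence
$\Delta_\lambda x_N \to 1$ as $\lambda \to 0$, uniformly in $x$ and in the
$\delta_k$. Fix $\lambda$ so small that $x_N \in F_0$ always, and let $F$ consist
of all the elements $x_k$ with $0 \le k < N$ that arise in this way. This set is
finite and contains $F_0$. For $x_k \in F$ and any $\delta \in D$, the choice
$\delta_{k+1} = \delta$ gives an element $x_{k+1}$ of
$\langle y_{i_{k+1}} \rangle\, \delta x_k \cap F$, and the index $i_{k+1}$ does
not depend on $\delta$.
\end{proof}

\begin{lemma}[Finite closed sets]
\label{lem:closed}
Let $G$ be a nilpotent group with subgroups $H_1, \dots, H_n$ and central
elements $f_1, \dots, f_n$ such that
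\begin{equation}
\label{eq:compatible}
f_j f_k^{-1} \in \langle H_j, H_k \rangle \qquad \text{for all } j, k .
\end{equation}
A \emph{$j$-successor} of a state $(x, \sigma) \in G \times \{\pm 1\}$ is any
state $(\eta f_j^{-\sigma} x, -\sigma)$ with $\eta \in H_j$. A set of states is
\emph{closed} if it contains a $j$-successor of each of its members for each
$j$. Then every state belongs to a finite closed set.
\end{lemma}

\begin{proof}
Right translations of $G$ preserve the successor relation, and a nonempty closed
set contains states of both signs. It is therefore enough to find one finite
nonempty closed set. We use induction on $n$. For $n = 1$ take
$\{(1, -1), (f_1, +1)\}$.

Let $n \ge 2$. Renaming every state $(x, +1)$ as $(x f_1^{-1}, +1)$ has the
effect of replacing each $f_j$ by $f_j f_1^{-1}$, which preserves
\eqref{eq:compatible}. After this replacement every $f_j$ lies in
$\langle H_1, \dots, H_n \rangle$, so we may assume that this subgroup is $G$.
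By induction, for each $j$ there is a finite set $K_j$ that contains both states
$(1, \pm 1)$ and is closed for all indices other than $j$. Apply
Lemma~\ref{lem:steer} to
\[
D = \{ f_j^{-\sigma} w : 1 \le j \le n,\ (w, \sigma) \in K_j \},
\]
and put
\[
K = \{ (wx, \sigma) : x \in F,\ (w, \sigma) \in K_{j(x)} \}.
\]
This set is finite and contains $F \times \{\pm 1\}$. Consider a member
$(wx, \sigma)$ and write $j = j(x)$. For $k \neq j$ it has a $k$-successor in the
translate of $K_j$ by $x$, which is part of $K$. For the index $j$,
Lemma~\ref{lem:steer} gives $\eta \in H_j$ with $\eta f_j^{-\sigma} w x \in F$,
and hence a $j$-successor in $F \times \{\pm 1\}$.
\end{proof}

We now return to a twisted point. An invertible affine change of each
coordinate separately preserves boxes and twistedness and multiplies volumes by
a constant, so we may assume that $z^* = 0$ and $\partial_i g(0) = 1$ for all
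$i$. Define
\[
\theta_0 = \frac{\beta}{d-2} \in \Bigl(0, \frac14\Bigr], \qquad
\theta_t = \max\Bigl\{ \theta_0,\ 1 - \frac{\beta}{t-1} \Bigr\}
\quad (2 \le t \le d).
\]
For $2 \le t, t' \le d$ these exponents satisfy
\begin{align}
(d - t) + (t-1)\theta_t &\ge \kappa_d, \label{eq:theta-volume} \\
\theta_t + \theta_{t'} &\le 1 \qquad \text{whenever } t + t' \le d .
\label{eq:theta-pair}
\end{align}
The first follows from $\theta_t \ge 1 - \beta/(t-1)$. For the second, note that
$t + t' \le d$ gives $t - 1, t' - 1 \le d - 2$, so both exponents are at most
$1 - \theta_0$. This settles the case in which one of them equals $\theta_0$.
In the remaining case we use $(t-1)(d-1-t) \le (p-1)(q-1)$ to obtain
\[
\frac{\beta}{t-1} + \frac{\beta}{t'-1}
\ge \frac{\beta}{t-1} + \frac{\beta}{d-1-t}
= \frac{(p-1)(q-1)}{(t-1)(d-1-t)} \ge 1 .
\]

A \emph{pattern} is a pair $\tau = (T, I)$ with
$I \subset T \subset \{1, \dots, d\}$ and $|I| = 2$. It describes a box that
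leaves room of order $h$ in the coordinates of $T$, and room of order
$h^{\theta_{|T|}}$ in the two coordinates of $I$. In the next lemma and its
proof, $o(h)$ denotes a quantity whose ratio to $h$ tends to zero as
$(z, h) \to (0, 0)$ jointly.

\begin{lemma}[Test configuration]
\label{lem:test}
At a twisted point, normalized as above, there are a finite nonempty set $K$,
signs $\sigma_\alpha$ for $\alpha \in K$, a constant $M$, and smooth maps
$P_{\alpha,h} \colon \R^d \to \R^d$ for $0 < h \le 1$, with the following
properties.
\begin{enumerate}
\item[(i)] $\|P_{\alpha,h} - \id\|_{C^1} \to 0$ as $h \to 0$.
\item[(ii)] $g(P_{\alpha,h}(z)) = g(z) + \sigma_\alpha h + o(h)$.
\item[(iii)] For each $\alpha \in K$ and each pattern $(T, I)$ there is
$\alpha' \in K$ with $\sigma_{\alpha'} = -\sigma_\alpha$ such that, for all
$(z,h)$ near $(0,0)$,
\[
\bigl| P_{\alpha',h}(z)_i - P_{\alpha,h}(z)_i \bigr| \le
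\begin{cases}
0 & \text{if } i \notin T, \\
Mh & \text{if } i \in T \setminus I, \\
Mh^{\theta_{|T|}} & \text{if } i \in I .
\end{cases}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The group.} Multiply each $Y_I$ by a smooth cutoff equal to one near $0$,
so that it becomes a compactly supported field on $\R^d$ whose components
outside $I$ vanish. We consider families $\varphi = (\varphi_h)_{0 < h \le 1}$ of
diffeomorphisms of $\R^d$, composed separately for each $h$. The \emph{shift} by
$w \in \R^d$ is the family $z \mapsto z + hw$. A \emph{slide} along $Y_I$ with
exponent $\theta \in [\theta_0, 1]$ is the flow of $Y_I$ for time
$\lambda h^\theta$, where $\lambda \in \R$ is fixed. Let $\mathcal{G}$ be the
group generated by all shifts and slides. For each of its elements, the
derivatives of $\varphi_h$ of each positive order are bounded uniformly in $h$,
and $\varphi_h \to \id$ uniformly as $h \to 0$.

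Call $\varphi \in \mathcal{G}$ \emph{negligible} if $\varphi_h(z) = z + o(h)$.
Every element of $\mathcal{G}$ is uniformly Lipschitz and satisfies
$\varphi_h(z) \to 0$ as $(z,h) \to (0,0)$. It follows that products, inverses,
and conjugates of negligible elements are negligible. Let $G$ be the quotient
of $\mathcal{G}$ by this normal subgroup. Two families have the same class in
$G$ exactly when they differ by $o(h)$.

\emph{Nilpotency.} For $\theta > 0$ let $\mathcal{G}_\theta$ consist of the
$\varphi \in \mathcal{G}$ with $\|\varphi_h - \id\|_{C^k} = O(h^\theta)$ for
every $k$. By the chain rule this is a subgroup, and
$\mathcal{G} = \mathcal{G}_{\theta_0}$. If $\varphi = \id + u$ lies in
$\mathcal{G}_\theta$ and $\psi = \id + v$ lies in $\mathcal{G}_{\theta'}$, then
\begin{equation}
\label{eq:commutator}
(\varphi\psi - \psi\varphi)(z)
= \int_0^1 \Bigl( \nabla u\bigl(z + t v(z)\bigr)\, v(z)
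- \nabla v\bigl(z + t u(z)\bigr)\, u(z) \Bigr)\, dt ,
\end{equation}
where $\nabla u$ is the Jacobian matrix. The right side is
$O(h^{\theta + \theta'})$ in every $C^k$ norm. The commutator
$[\varphi, \psi] = \varphi\psi(\psi\varphi)^{-1}$ satisfies
$[\varphi,\psi] - \id = (\varphi\psi - \psi\varphi) \circ (\psi\varphi)^{-1}$, so
it lies in $\mathcal{G}_{\theta + \theta'}$. The $n$th term of the lower central
series of $\mathcal{G}$ therefore lies in $\mathcal{G}_{n\theta_0}$, whose
elements are negligible once $n\theta_0 > 1$. Thus $G$ is nilpotent. Shifts lie
in $\mathcal{G}_1$, so their classes are central.

\emph{The subgroups.} For a pattern $\tau = (T, I)$, let $\mathcal{H}_\tau$ be
generated by the slides along $Y_I$ with exponent at least $\theta_{|T|}$ and
the shifts by vectors that are supported in $T$ and have coordinate sum zero.
Let $H_\tau$ be its image in $G$, and let $f_\tau$ be the class of the shift by
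$2e_{\min I}$. We check \eqref{eq:compatible} for patterns $\tau = (T,I)$ and
$\tau' = (T',I')$. The element $f_\tau f_{\tau'}^{-1}$ is the class of the shift
by $w = 2e_{\min I} - 2e_{\min I'}$. If $T$ and $T'$ share an index $k$, then
$w = 2(e_{\min I} - e_k) + 2(e_k - e_{\min I'})$, which proves
\eqref{eq:compatible}.

If $T$ and $T'$ are disjoint, then $|T| + |T'| \le d$. Put
$\theta = \theta_{|T|}$, so that $1 - \theta \ge \theta_{|T'|}$ by
\eqref{eq:theta-pair}. The flow $\varphi$ of $Y_I$ for time $\lambda h^\theta$
lies in $\mathcal{H}_\tau$, and the flow $\psi$ of $Y_{I'}$ for time
$h^{1-\theta}$ lies in $\mathcal{H}_{\tau'}$. In the $C^1$ norm,
\[
\varphi - \id = \lambda h^\theta Y_I + O(h^{2\theta}), \qquad
\psi - \id = h^{1-\theta} Y_{I'} + O(h^{2 - 2\theta}).
\]
By \eqref{eq:commutator}, $[\varphi, \psi]$ has the same class as the shift by
$\lambda b$, where
\[
b = \nabla Y_I(0)\, Y_{I'}(0) - \nabla Y_{I'}(0)\, Y_I(0).
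\]
For $I = \{i < i'\}$, differentiating the definition of $Y_I$ gives
\[
\nabla Y_I(0)\, Y_{I'}(0)
= - \nabla^2 g(0)[e_i, Y_{I'}(0)]\, e_i
+ \nabla^2 g(0)[e_{i'}, Y_{I'}(0)]\, e_{i'} ,
\]
a vector supported in $I$ with coordinate sum $-\omega_{II'}$. By symmetry the
remaining part of $b$ is supported in $I'$ and has coordinate sum
$+\omega_{II'}$. Since the point is twisted, we may take
$\lambda = -2/\omega_{II'}$. Then $w - \lambda b$ is the sum of a zero-sum vector
supported in $I$ and a zero-sum vector supported in $I'$. This proves
\eqref{eq:compatible} in the second case.

\emph{The points.} Near $0$ and for small $h$, slides preserve $g$, and the
shift by $w$ changes $g$ by $h \sum_i w_i + o(h)$. Hence there is a homomorphism
$\ell \colon G \to \R$ such that every representative $\varphi$ of $x \in G$
satisfies $g(\varphi_h(z)) = g(z) + \ell(x) h + o(h)$. It vanishes on every
$H_\tau$, and $\ell(f_\tau) = 2$. The condition $\ell(x) = \sigma$ on a state
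$(x, \sigma)$ thus passes to all its successors, and it holds when $x$ is the
class of the shift by $e_1$ and $\sigma = 1$. Apply Lemma~\ref{lem:closed} to
this state and discard the states that violate the condition. We obtain a
finite nonempty closed set $K$ of states $\alpha = (x_\alpha, \sigma_\alpha)$
with $\ell(x_\alpha) = \sigma_\alpha$.

Choose a representative $\varphi^\alpha \in \mathcal{G}$ of each $x_\alpha$.
These families satisfy (i) and (ii). If $\alpha'$ is a $\tau$-successor of
$\alpha$, then, up to $o(h)$, the point $\varphi^{\alpha'}_h(z)$ is obtained from
$\varphi^\alpha_h(z)$ by a fixed finite sequence of shifts supported in $T$ and
slides along $Y_I$ with exponent at least $\theta_{|T|}$. So the families
satisfy (iii), except that the differences for $i \notin T$ are $o(h)$ and need
not vanish. To repair this, for each coordinate $i$ call $\alpha$ and $\alpha'$
equivalent if $\varphi^\alpha_h(z)_i - \varphi^{\alpha'}_h(z)_i = o(h)$. Select
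one member of each equivalence class, and let $P_{\alpha,h}(z)_i$ be
$\varphi^{\bar\alpha}_h(z)_i$, where $\bar\alpha$ is the selected member of the
class of $\alpha$. This changes each coordinate by $o(h)$ and makes the required
differences exactly zero, which gives (ii) and (iii). Property (i) holds
coordinate by coordinate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a cube $Q'$ centred at $0$, inside the observation space and the
neighbourhood of Definition~\ref{def:twisted}, on which
$1/2 \le \partial_i g \le 2$ for all $i$. By Lemma~\ref{lem:test} there are a
smaller concentric cube $Q$ and $h_0 > 0$ with the following properties for
$z \in Q$ and $h \le h_0$. The \emph{test points} $P_{\alpha,h}(z)$ lie in $Q'$,
the remainder in (ii) is at most $h/4$ in absolute value, (iii) holds, and each
$P_{\alpha,h}$ is injective with Jacobian determinant at least $1/2$. The slab
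\[
S_h = \{ z \in Q : |g(z)| \le h/2 \}
\]
has volume at least $ch$. For $z \in S_h$, the value of $g$ at
$P_{\alpha,h}(z)$ has sign $\sigma_\alpha$ and absolute value at most $2h$.

For a box $R$ and a point $y$, let $u_i(y) \in [0, \infty]$ be the distance from
$y_i$ to the set of finite endpoints of the $i$th side of $R$. Let $Z(R)$ be the
set of $y \in Q'$ with $|g(y)| \le 2h$ for which there are a set $T$ of
coordinates and an index $i_0 \in T$ such that
\[
u_i(y) \le Mh \quad (i \notin T), \qquad
u_i(y) \le Mh^{\theta_{|T|}} \quad (i \in T \setminus \{i_0\}).
\]
Fix $T$ and $i_0$, and put $t = |T|$. Once the other coordinates are given, the
condition $|g| \le 2h$ confines $y_{i_0}$ to an interval of length at most $8h$.
The volume contributed is therefore $O(h^{1 + (d-t) + (t-1)\theta_t})$ if
$t \ge 2$, and $O(h^d)$ if $t = 1$. By \eqref{eq:theta-volume},
\begin{equation}
\label{eq:zvolume}
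\Leb(Z(R)) \le C h^{1 + \kappa_d} \qquad \text{uniformly in } R .
\end{equation}

Take any list with boxes $R_1, \dots, R_m$, and let $\Err$ be the subset of $Q'$
on which it disagrees with the teacher. We claim that for every $z \in S_h$ some
test point lies in $\Err \cup \bigcup_j Z(R_j)$. Let $R$ be the first box that
contains a test point, say $y = P_{\alpha,h}(z)$, and suppose that
$y \notin Z(R)$. Then $T = \{ i : u_i(y) > Mh \}$ has at least two elements, and
at least two of them satisfy $u_i(y) > Mh^{\theta_{|T|}}$. Let $I$ consist of two
such indices. By (iii) for the pattern $(T, I)$, the box $R$ also contains a test
point of the opposite sign. No earlier box contains either point, so the list
gives both the same action, and one of them lies in $\Err$. This proves the
claim.

Taking preimages under the maps $P_{\alpha,h}$ and using \eqref{eq:zvolume}, we
obtain
\[
ch \le \Leb(S_h) \le 2|K| \bigl( \Leb(\Err) + C m h^{1 + \kappa_d} \bigr).
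\]
Choose $h = c_1 m^{-1/\kappa_d}$, with $c_1 \le h_0$ so small that the term
containing $m$ contributes at most $ch/2$. Then
$\Leb(\Err) \ge c\, m^{-1/\kappa_d}$, and the density of $\mu$ is bounded below
on $Q'$.
\end{proof}

The two halves of Theorem~\ref{thm:main} reflect the same constraint. Clauses of
one action can extend a distance $r$ along the boundary, and clauses of the
other a distance $s$ in complementary coordinates, as long as $rs = O(h)$.
Beyond that, mixed curvature makes their precedence requirements cyclic. On a
hyperplane there is no such curvature, and lists become shorter still.

\begin{proposition}[Flat boundaries, and comparison with trees]
\label{prop:flat}
Let Assumption~\ref{asm:density} hold and let $2 \le k \le d$. If the teacher is
a two-action half-space policy whose normal has $k$ nonzero entries, then some
list in $L_B$ with $B^{\lceil k/2 \rceil} + B^{\lfloor k/2 \rfloor} + 1$ clauses
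has disagreement at most $C/B$. Conversely, every teacher with a switching point
of order $k$ satisfies
\[
E(m) \ge c\, m^{-1/\lceil k/2 \rceil}, \qquad
E_{\mathrm{tree}}(m) \ge c\, m^{-1/(k-1)} .
\]
\end{proposition}

\begin{proof}
Put $n = \lceil k/2 \rceil$. Split the relevant coordinates into groups $x$ and
$y$ of sizes $n$ and $k - n$. The signed distance to the hyperplane has the form
$u(x) - v(y)$ with $u$ and $v$ affine and $1$-Lipschitz. Apply the sorting stage
of Section~\ref{sec:construction} once, to all grid cells in $x$ and all grid
cells in $y$, and add a default clause. The list errs only within distance $C/B$
of the hyperplane, hence on volume at most $C/B$, with $C$ independent of the
hyperplane.

For the lower bounds, normalize so that $z^* = 0$ and $\partial_i g(0) = 1$ for
$i \le k$. On a small cube $Q$ around $0$ we have $\partial_i g \ge 1/2$ for
$i \le k$ and, for small $h$,
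\[
\bigl| g(z + h\xi) - g(z) - h|\xi| \bigr| \le h/8
\qquad \bigl(\xi \in \{0,1\}^k \times \{0\}^{d-k}\bigr),
\]
where $|\xi| = \sum_i \xi_i$. Let $\Err$ be the disagreement set within the
neighbourhood of Definition~\ref{def:twisted}. Consider the slab of $z \in Q$
with $|g(z) + (n - \tfrac12)h| \le h/8$, which has volume at least $ch$. On it,
$g(z + h\xi)$ is positive if $|\xi| \ge n$ and negative otherwise. If a list is
correct at these $2^k$ points, then the first box that meets them cuts out a
subcube of $\{0,1\}^k$ on which the sign is constant. Such a subcube fixes at
least $\min\{n, k - n + 1\} = n$ coordinates, and in each of them the box has an
endpoint in $[z_i, z_i + h]$. Given $n$ such coordinates, we can integrate across
the slab in another one, because $n < k$. Each box thus accounts for a set of
$z$ of volume $O(h^{n+1})$, and
\[
ch \le 2^k \Leb(\Err) + C m h^{n+1}.
\]
Taking $h$ to be a small multiple of $m^{-1/n}$ gives the first bound.

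For a partition, use the slab $|g(z) + h/2| \le h/8$. There $g(z) < 0$ and
$g(z + he_i) > 0$ for all $i \le k$. If these $k+1$ points are labelled
correctly, the part that contains $z$ has an endpoint in $[z_i, z_i + h]$ for
every $i \le k$. Hence $ch \le (k+1)\Leb(\Err) + Cmh^k$, and we take $h$ to be a
small multiple of $m^{-1/(k-1)}$.
\end{proof}

For $d = 2$ and $d = 3$ we have $\lceil d/2 \rceil = d - 1$, so overlapping
clauses give no gain in the exponent at a point of order $d$. This explains the
restriction to $d \ge 4$.

We next remove the smoothness assumption. The conversion theorem of
\citet{garrido2026} assumes, among other things, that $\mu$ has a bounded density
and a compact convex support in which the decision boundary has finite
$(d-1)$-dimensional Hausdorff measure. Rescale the support into the unit cube
and make the teacher constant outside it. Every decision region then has a
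topological boundary of finite measure, and hence finite perimeter. The next
theorem therefore covers all the teachers of that result with $d \ge 4$.

\begin{theorem}[Boundaries of finite perimeter]
\label{thm:rough}
Let $d \ge 4$. If Assumption~\ref{asm:density} holds and every region
$\{\pi_N = a\}$ has finite perimeter, then $E(m) = o(m^{-1/(d-1)})$. On the
other hand, for uniform $\mu$ and every $m \ge 2$ there is a two-action teacher,
whose boundary is the graph of a $1$-Lipschitz function, with
$E(m) \ge c\,(m \log m)^{-1/(d-1)}$, where $c$ depends only on $d$.
\end{theorem}

\begin{proof}
Let $\nu$ be the sum of the perimeter measures of the regions in the open cube.
We use two standard facts \citep[Chapters 3 and 4]{ambrosio2000}. By the relative
isoperimetric inequality, the action of largest volume on a cube $Q$, which we
call its majority action, is wrong on volume at most $C\nu(Q)^{d/(d-1)}$ in $Q$.
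By De Giorgi's blow-up theorem and the local structure of finite-perimeter
partitions, $\nu$-almost every $z$ has two properties as $\rho \to 0$. The
teacher differs from some fixed two-action half-space policy on volume
$o(\rho^d)$ in the ball of radius $\rho$ around $z$. The same ball eventually has
$\nu$-measure at least $c_0 \rho^{d-1}$, where $c_0 > 0$ depends only on $d$.

Partition $X$ into dyadic cubes of side $\rho$. Call such a cube $Q$
\emph{heavy} if its concentric triple has $\nu$-measure at least
$c_0 \rho^{d-1}$. There are at most $C\rho^{1-d}$ heavy cubes. Let $e(Q)$ be the
infimum of the error volume in $Q$ over constant policies and, if $Q$ is heavy,
also over two-action half-space policies. The first fact gives
$e(Q) \le C\nu(Q)\, e(Q)^{1/d}$. Writing $Q_\rho(z)$ for the cube that contains
$z$, we get
\[
\frac{1}{\rho} \sum_Q e(Q)
\le C \int \Bigl( \frac{e(Q_\rho(z))}{\rho^d} \Bigr)^{1/d} d\nu(z).
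\]
The integrand is at most one. By the second fact, for $\nu$-almost every $z$ the
cube $Q_\rho(z)$ is eventually heavy and the integrand tends to zero. Hence
$\sum_Q e(Q) = o(\rho)$ by dominated convergence.

Fix an integer $n \ge 2$. Cover each heavy cube by a rescaled copy of the list
in Proposition~\ref{prop:flat} at resolution $n$, or by one constant clause,
with all boxes restricted to that cube. The sorting construction also applies
when some weights vanish. This takes $O(n^q)$ clauses per cube and leaves error
volume at most $e(Q) + C\rho^d/n$. Then append a clause for every dyadic cube of
side $\rho' \ge \rho$ whose majority action differs from that of its parent.
Label it with its own majority action, place smaller cubes first, and use the
majority action of $X$ as the default. These clauses give each remaining cube of
side $\rho$ its majority action. On the parent of an appended cube of side
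$\rho'$, the majority action is wrong on volume at least
$(\rho')^d/|\mathcal{A}|$, so the parent has $\nu$-measure at least
$c(\rho')^{d-1}$. Summing over the dyadic values of $\rho'$ shows that
$O(\rho^{1-d})$ clauses are appended.

The whole list has at most $Cn^q\rho^{1-d}$ clauses and disagreement at most
$C\rho/n + o(\rho)$, with $C$ independent of $n$. For large $m$, take the
smallest dyadic $\rho$ for which this clause bound is at most $m$. Then
\[
\limsup_{m \to \infty} m^{1/(d-1)} E(m) \le C n^{q/(d-1) - 1}.
\]
Since $q < d - 1$, letting $n \to \infty$ proves the first claim.

The second claim follows from the usual entropy count. Divide $[0,1]^{d-1}$ into
$N = n^{d-1}$ equal cubes. Starting from the constant function $1/4$, either add
or omit on each cube the distance to its boundary. The resulting functions are
$1$-Lipschitz, and each added pyramid has volume $cn^{-d}$. The
Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov2009} provides, for $N \ge 8$,
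at least $2^{N/8}$ binary words of length $N$ at pairwise Hamming distance at
least $N/8$. The corresponding teachers disagree pairwise on volume at least
$5\delta$, where $\delta = c/n$. Rounding the thresholds of a list of $m$ clauses
to multiples of $1/\lceil 2dm/\delta \rceil$ changes it on volume at most
$\delta$. Up to null sets in $X$ there are at most $(Cmn)^{2dm}$ rounded lists.
If all these teachers had $E(m) < \delta$, each would be within $2\delta$ of a
different rounded list, so $n^{d-1} \le Cm\log(Cmn)$. This fails when $n$ is a
large constant multiple of $(m \log m)^{1/(d-1)}$.
\end{proof}

Some hypothesis beyond the original ones is thus needed for a uniform gain in
the exponent. Ours are met by networks, and for tanh networks, the teachers used
by \citet{garrido2026}, both parts of Theorem~\ref{thm:main} apply generically.

\begin{corollary}[Almost every tanh network]
\label{cor:tanh}
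Let $d \ge 4$. Fix a fully connected architecture with biases, one or more tanh
hidden layers of width at least two, and an affine layer of logits, and let
$\pi_N$ be its greedy policy. For almost every value of the parameters other
than the output biases, and then for almost every value of the output biases,
either $\pi_N$ is almost everywhere constant on $X$, or
\[
E(m) = \Theta\bigl(m^{-1/\kappa_d}\bigr) \qquad \text{and} \qquad
E_{\mathrm{tree}}(m) = \Omega\bigl(m^{-1/(d-1)}\bigr)
\]
for every $\mu$ whose density on $X$ lies between two positive constants.
\end{corollary}

\begin{proof}
Let the $g_i$ be the differences of logits, one for each unordered pair of
actions. The output biases add constants to them, and the linear map from the
biases to any one or two of these constants is onto. By Sard's theorem,
Assumption~\ref{asm:smooth} holds for almost all biases.

For $g = g_i$, let $\Phi$ be the product of the $d$ partial derivatives of $g$ and
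of the quantities $\nabla^2 g[Y_I, Y_{I'}]$ over disjoint pairs, with
denominators cleared. It is real analytic in $z \in \R^d$ and the parameters, and
it does not depend on the output biases. It is not identically zero. Indeed, let
$\psi$ be tanh iterated once per hidden layer, so that $\psi'(0) = 1$ and
$\psi''(0) = 0$, and choose $t_0$ with $\psi''(t_0) \neq 0$. Two parallel chains
of units realize $g(z) = \psi(w' \cdot z) + \psi(w \cdot z + t_0)$. If $w$ has
distinct entries and $w' = (1, \dots, 1) - \psi'(t_0) w$, then
$\nabla g(0) = (1, \dots, 1)$ and $\nabla^2 g(0) = \psi''(t_0)\, w w^\top$, so
$\Phi(0) \neq 0$. By analyticity and Fubini's theorem, the set
$\{z : \Phi(z) = 0\}$ is Lebesgue null for almost all parameters. By the coarea
formula, for almost all output biases it meets $\{g = 0\}$ in a set of zero
$(d-1)$-dimensional measure.

Suppose that $\pi_N$ is not almost everywhere constant. Removing the pairwise
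intersections of the zero sets, which are closed submanifolds of codimension
two, leaves the open cube connected. Some remaining point therefore has no
neighbourhood on which $\pi_N$ is almost everywhere constant. It lies on exactly
one zero set, and all nearby points of that hypersurface are switching points.
At one of them $\Phi \neq 0$, so it is twisted. Theorem~\ref{thm:main} and
Proposition~\ref{prop:flat} now apply.
\end{proof}

Finally we pass from disagreement to return. Consider a Markov decision process
on $X$ with rewards bounded in absolute value by $R_{\max}$, discount factor
$\gamma \in (0,1)$, and expected discounted return $J$. Call it
\emph{compatible} with $(\pi_N, \mu)$ if $\mu$ is the normalized discounted
occupancy measure of $\pi_N$.

\begin{corollary}[Sharp return gap]
\label{cor:return}
Let $d \ge 4$, let Assumption~\ref{asm:density} hold, and put
\[
\Psi(m) = \frac{R_{\max}}{1-\gamma}\,
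\min\Bigl\{ 1,\ \frac{m^{-1/\kappa_d}}{1-\gamma} \Bigr\}.
\]
Under Assumption~\ref{asm:smooth}, some list $\pi_S$ of at most $m$ clauses has
$|J(\pi_N) - J(\pi_S)| \le C\,\Psi(m)$ in every compatible process. If the
teacher has a twisted point, then for all $\gamma$ and $R_{\max}$ there is a
compatible process in which $\pi_N$ is optimal and every list of at most $m$
clauses has $J(\pi_N) - J(\pi_S) \ge c\,\Psi(m)$. The constants depend only on
$(\pi_N, \mu)$.
\end{corollary}

\begin{proof}
The gap never exceeds $2R_{\max}/(1-\gamma)$. The performance-difference lemma
also gives
\[
|J(\pi_N) - J(\pi_S)| \le \frac{2R_{\max}\, \epsd(\pi_S)}{(1-\gamma)^2}
\]
\citep[Theorem~1 and Corollary~3]{garrido2026}, so the upper bound follows from
Theorem~\ref{thm:main}(a).

For the lower bound we use an unrecoverable mistake, as in \citet{ross2010}.
Start from $\mu$, and make one corner of $X$, a $\mu$-null point, absorbing with
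reward $-R_{\max}$. Elsewhere the teacher's action earns $R_{\max}$ and draws the
next state from $\mu$, while any other action earns $-R_{\max}$ and leads to the
corner. The teacher is optimal and has occupancy $\mu$. A student with
disagreement $\epsilon$ loses
\[
2R_{\max} \sum_{t \ge 0} \gamma^t \bigl( 1 - (1-\epsilon)^{t+1} \bigr)
= \frac{2R_{\max}\, \epsilon}{(1-\gamma)(1 - \gamma + \gamma\epsilon)}
\ge \frac{R_{\max}}{1-\gamma} \min\Bigl\{ 1, \frac{\epsilon}{1-\gamma} \Bigr\},
\]
and Theorem~\ref{thm:main}(b) bounds $\epsilon$ from below.
\end{proof}

\section{Discussion and limitations}

From dimension four onward, ordered lists approximate smooth boundaries that are
oblique in every coordinate with polynomially fewer clauses than axis-aligned
trees need leaves. \citet{garrido2026} observed trees outperforming induced lists
on CartPole and attributed the deficit to the hypothesis class. At high fidelity
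and under our assumptions the comparison between the two classes goes the other
way, which suggests examining the induction procedure as well. The sorted
clauses of Section~\ref{sec:construction} can have poor precision when read
alone, and they use up to $2d$ literals.

The results have three limits. They are asymptotic statements about
representation in a fixed dimension. We have not estimated the constants, the
test configuration may be very large, and we make no claim about greedy
induction or about resolutions as small as those used in experiments. Second,
the lower bound on disagreement holds for each twisted teacher, whereas the
lower bound on return is a worst case over environments. In a particular
environment a short list may earn a high return while disagreeing often. Third,
we do not classify the boundaries without a twisted point. For a ReLU teacher
with a switching point of order $d$, our results place the exponent between
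$\lceil d/2 \rceil$ and $\kappa_d$, and its exact value is open.

\section{Conclusion}

For $d \ge 4$, converting a generically curved, piecewise smooth policy into a
threshold rule list with disagreement $\epsilon$ takes
$\Theta(\epsilon^{-\kappa_d})$ clauses, with $\kappa_d$ close to $3d/4$. This lies
strictly between the exponent $\lceil d/2 \rceil$ of a hyperplane and the
exponent $d - 1$ of decision trees. The cost remains exponential in the
dimension, but the order of the clauses removes about a quarter of the exponent,
and the curvature of the boundary prevents it from removing more.

\end{document}
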